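# Polylogarithmic-cost sampling for particle filters of multiscale mass-action networks on their fastest timescale

Claude

*Autonomous unpublished manuscript*

**Abstract.** A particle filter for a stochastic reaction network (SRN) spends most of its time simulating the network. When copy numbers grow like different powers of a scaling factor $N$, event-by-event simulation costs a power of $N$. The usual remedy, a reduced model, changes the target of the filter. We show that this trade-off can be avoided asymptotically. For every non-explosive mass-action network, we sample the state at a given time within total variation distance $\varepsilon$, using an expected $O(\bar\Lambda\log^c(\bar N\bar\Lambda/\varepsilon))$ real operations. Here $\bar N$ bounds the copy numbers with high probability, and $\bar\Lambda\ge1$ bounds the expected time integral of the largest rate at which a single molecule is consumed. The constants depend on the stoichiometry but not on the rate constants. Under a standard growth condition, $\bar\Lambda$ stays bounded on the fastest timescale of every multiscale scaling, including those in which a species of intermediate abundance drives far more abundant ones. With small enough artificial noise, the resulting regularized filter with $M$ particles has error $O(M^{-1/2})$ at each fixed observation time, uniformly in $N$. The proof rests on bounds for high-order parameter sensitivities that depend only logarithmically on the ratios between scales. The exponent $c$ is not explicit.

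## 1. Introduction

A time-lapse recording of a living cell follows a few fluorescent reporters, and the other species and the rate constants have to be inferred. Particle filters do this by simulating many copies of the reaction network between consecutive frames. Gillespie's algorithm [2] generates every reaction event, so the fastest reaction dictates the cost of the filter.

Fang, Gupta and Khammash [1] therefore built regularized particle filters (RPFs) on tau-leaping [3] and on piecewise deterministic limits [4]. These filters converge if the step size tends to zero, or $N$ tends to infinity, before the number of particles grows. That paper sets aside networks in which very fast reactions coexist with reactions of medium speed. A piecewise deterministic model discards the noise of the medium reactions, and the sensitivity analysis of the diffusion approximation [5] was found to be difficult.

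This raises a basic question. Can the transition kernel of the full model be sampled to high accuracy, at a cost almost independent of $N$, whatever the scales of the species?

Several partial answers are known.

- Multilevel methods [6] estimate expectations of regular functions efficiently, but do not produce samples.
- The batching algorithm of Berenbrink et al. [7] simulates population protocols exactly at cost $\tilde O(N^{1/2})$ per unit of time. Petrack and Doty [8] extended it to general networks, with cost $\tilde O(N^{3/5})$ for one unit of time in the classical scaling. Batching uses runs of events in which no molecule appears twice. Such runs are short when a few molecules catalyze most events.
- Closest to our result is Soloveichik's bounded tau-leaping [9], whose number of leaps is logarithmic in the copy numbers. Its guarantee covers only outcomes that are robust to perturbations of the propensities.

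We answer the question for mass-action kinetics on the fastest timescale. Theorem 3.3 gives a sampler with total variation error $\varepsilon$. Its cost is linear, up to logarithms, in the integrated consumption rate per molecule, and polylogarithmic in the copy numbers and in $1/\varepsilon$. It requires no robustness, no common volume and no separation between scales. Theorem 3.4 applies it to filtering, under the growth condition of [1] and with small artificial noise.

The main difficulty comes from the intermediate scales. They can concentrate the law of the state near a thin curved set (Section 4), which the sampler has to hit. We prove that errors in the directions reached by the noise are smoothed by the dynamics, however unequal the scales are (Proposition A.1). We then correct a tau-leap by one rejection step.

Several ideas are borrowed. Finite generation of Lie brackets is used as in Kusuoka and Stroock [10]. The contraction estimate follows the strategy of Hairer and Mattingly [11], and its spanning argument is Bismut's [12]. Time steps that shrink towards the terminal time appear in Kusuoka's scheme [13]. Random evaluation of a Neumann series goes back to von Neumann and Ulam [14], and rejection of paths with a randomized acceptance test appears in [15]. The treatment of rare species and the count of leaps adapt [16] and [9].

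Section 2 describes the setting. Section 3 constructs the sampler and states the results. Section 4 gives an example, and Section 5 concludes. The proofs are in the appendix.

## 2. Preliminary

### 2.1. Notations

We write $[F,G]=FG-GF$ and $\mathrm{ad}_FG=[F,G]$, and we use multi-index notation. Unless stated otherwise, $C$ and the constants in $O(\cdot)$ depend only on the stoichiometry.

Cost counts real arithmetic operations, comparisons, elementary functions, and uniform and Poisson variates, as is customary for tau-leaping. Integer parts are taken only of numbers of polynomial size.

### 2.2. Stochastic reaction networks

There are $n$ species and $r$ reactions. Reaction $j$ has $v_{ij}$ reactant molecules of species $i$, with $\sum_iv_{ij}\le q$ for some $q\ge1$. It changes the state by $\zeta_j\ne0$, where $\zeta_{ij}\ge-v_{ij}$. The copy numbers form a Markov chain $X(t)$ with propensities
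$$a_j(x)=k_j\prod_i x_i(x_i-1)\cdots(x_i-v_{ij}+1).$$
The largest consumption rate per molecule is
$$\Lambda(x)=\max\{a_j(x)/x_i:\ \zeta_{ij}<0,\ x_i>0\},\qquad\max\emptyset=0.$$
Reactions that only produce a species, or use it as a catalyst, do not count towards its consumption rate.

In a multiscale network [4] we have $N\ge2$, $k_j=\kappa_jN^{\beta_j}$ and $X_i^N=N^{-\alpha_i}X_i$, with arbitrary exponents $\alpha_i\ge0$. Put $\rho_j=\beta_j+\sum_iv_{ij}\alpha_i$ and $\bar\alpha=\max_i\alpha_i$. The following assumption is used only for the filter.

**Assumption 2.1.**

1. Time is measured on the fastest timescale: $\rho_j\le\alpha_i$ whenever $\zeta_{ij}\ne0$.
2. Every reaction that increases $\|X^N\|_1$ has at most one reactant molecule.
3. The parameter $\kappa$ lies in a compact set $\Theta\subset(0,\infty)^r$, and $\sup_N\mathbb E\|X^N(0)\|_1^q<\infty$.

The second item is the mass-action form of the linear growth condition in [1].

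### 2.3. Filtering problems for SRNs

The pair $(\kappa,X^N(0))$ has a known prior. At times $t_1<t_2<\cdots$ we observe $Y_i=h(X^N(t_i))+W_i$. The function $h$ is bounded and measurable, and the $W_i$ are standard Gaussian vectors, independent of each other and of the network. The exact filter $\pi_i$ is the law of $(\kappa,X^N(t_i))$ given $Y_1,\dots,Y_i$.

The RPF of [1] propagates $M$ particles and weights them by the likelihood, which gives an estimate $\bar\pi_{M,i}$. It then applies residual resampling and perturbs the parameter of each particle. We assume that the perturbation depends only on the parameter, keeps it in $\Theta$, and has mean square at most $\varsigma^2$.

## 3. A sampler and an RPF for SRNs on different scales

Let $\ell$ be a large integer; the errors below are of order $e^{-\ell}$. Put
$$d=4\ell,\quad\delta=\ell^{-14},\quad\omega=\ell^{-c_1},\quad\theta=\ell^{-c_2},\quad\tau=\theta^{2q+5},\quad A_*=\ell^{c_3}.$$
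The integers $c_1,c_2,c_3$ are chosen large, in this order, depending only on $r$ and $q$. In particular, $\delta$ and $\omega$ are multiples of $\tau$.

### 3.1. Constructing a corrected leap

We first treat a time interval, rescaled to $[0,1]$, in which every reaction fires often and the propensities change little.

**Definition 3.1.** A *fast system* is a chain $Z$ on $\mathbb N^r$, started at $0$, whose $j$th coordinate increases by one at rate $A_j\lambda_j(z)$, where $z_j=\min(Z_j/A_j,1)$. We require $A_*\le A_j\le e^\ell$. Each $\lambda_j-\frac14$ is a polynomial of degree at most $q$ whose coefficients have absolute sum at most $\frac18$.

The $A_j$ may have very different sizes. Put $\eta_j=A_j^{-1/2}$ and $\eta=\max_j\eta_j$.

Our operators act on functions on $\mathbb N^r$ that vanish outside the *box* $\{Z:Z_j\le A_j\text{ for all }j\}$, with the supremum norm. This space is preserved by the shifts $T_jg(Z)=g(Z+e_j)$ and by multiplication by $z_j$. Define
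$$L=\sum_jA_j\lambda_j(T_j-1),\qquad P_t=e^{tL},\qquad V_j=\eta_j^{-1}(T_j-1),\qquad V_j'=[L,V_j].$$
Thus $P_t$ is the semigroup of $Z$ killed on leaving the box.

**The proposal.** Let $\bar\lambda(z,y)=\mathbb E\,\lambda\big(z+(\mathcal P_j/A_j)_j\big)$, where the $\mathcal P_j$ are independent Poisson variables with means $A_jy_j$. This is a polynomial in $(z,y)$. Let $y(t;z)$ be the Taylor polynomial of degree $\ell^3$ in $t$ of the solution of
$$\dot y=\bar\lambda(z,y),\qquad y(0)=0.$$
The proposal starts at $Z^0=0$ and makes $\delta/\tau$ steps. At step $n$ it adds independent Poisson variables with means $A_jy_j(\tau;z^{n-1})$.

**Words and insertion lists.** The operators $z_j,V_j,V_j'$ are called *letters*. A *word* $\mathsf w$ is a sequence of letters $B_1,\dots,B_m$ with times $0\le t_1\le\dots\le t_m\le\delta$. We write $|\mathsf w|=m$.

The local error of the proposal will be described by
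$$\sum_{0<|\gamma|\le q}\frac{(-y(t;z))^\gamma}{\gamma!}\,(\mathrm{ad}_V^\gamma L)\prod_j\Big(V_j\sum_{n<\ell^3}(-\eta_jV_j)^n\Big)^{\gamma_j}=\sum_{\mu,\mathsf v}c_{\mu,\mathsf v}(t)\,z^\mu\,\mathsf v.\tag{3.1}$$
Here $z$ is treated as a scalar parameter. The innermost commutator is written as $-V_j'$ and the others are expanded. So each $\mathsf v$ is one of boundedly many strings of letters, followed by a monomial in the commuting $V_j$. The table of polynomials $c_{\mu,\mathsf v}$ can be computed at cost $\ell^C$.

Replace the coefficients of $c_{\mu,\mathsf v}$ by their absolute values, evaluate at $\tau$, and divide by $\theta^{2(|\mu|+|\mathsf v|)}$. Call the result $\bar c_{\mu,\mathsf v}$. We will see that $\bar c:=\sum\bar c_{\mu,\mathsf v}\le\frac12$.

An *insertion list* $\mathsf e$ consists of times $0<s_1<\dots<s_n<\delta$, with $n\ge1$, and labels $(\mu_i,\mathsf v_i)$. Define two measures on lists:
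$$\nu(d\mathsf e)=\prod_ic_{\mu_i,\mathsf v_i}(s_i\bmod\tau)\,ds_i,\qquad\bar\nu(d\mathsf e)=\prod_i\bar c_{\mu_i,\mathsf v_i}\,ds_i.$$
The measure $\bar\nu$ has mass less than one. To sample it, choose $n$ with probability $(\delta\bar c)^n/n!$, then ordered uniform times and independent labels. With the remaining probability no list is drawn.

The word $\mathsf w\oplus\mathsf e$ is formed by inserting each $\mathsf v_i$ at time $s_i$. The letters of $z^{\mu_i}$ are inserted at the last multiple of $\tau$ before $s_i$, to the right of any letter of $\mathsf w$ at that time. If $|\mathsf e|$ is the number of added letters, then
$$|d\nu/d\bar\nu|\le\theta^{2|\mathsf e|}.\tag{3.2}$$

**Weights.** Take a word with $1\le m\le\ell$ letters and $1\le k\le d$. Let $p_i^k$ be the density of
$$t_i+k^2\omega\big((i-1)d+U_i-md\,t_i/\delta\big),\tag{3.3}$$
where the $U_i$ are independent, each a sum of $d$ uniform variables on $(0,1)$. These densities live on disjoint open subintervals of $(0,\delta)$, in increasing order.

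Set $\mathsf p_i^k(n)=\tau p_i^k(n\tau)$ if $B_i$ is unprimed, and $\mathsf p_i^k(n)=-\tau(p_i^k)'(n\tau)$ if it is primed. Along a proposal path define
$$\chi_n(z_j)=z_j^n,\qquad\chi_n(V_j)=\chi_n(V_j')=\frac1{\eta_j}\Big(\frac{Z_j^n-Z_j^{n-1}}{A_jy_j(\tau;z^{n-1})}-1\Big),$$
$$\mathsf W_i^k=\sum_n\mathsf p_i^k(n)\chi_n(B_i),\qquad g_k=\frac{2(-1)^{k-1}(d!)^2}{(d-k)!\,(d+k)!}.$$

**Algorithm 1 (corrected leap).**

1. Generate a proposal path. Set $\mathsf w=\emptyset$ and $a=1$.
2. Draw $\mathsf e$ from $\bar\nu$. If no list is drawn, or if $|\mathsf w|+|\mathsf e|>\ell$, set $\Xi=0$ and go to step 6.
3. Replace $\mathsf w$ by $\mathsf w\oplus\mathsf e$. Draw $k$ uniformly from $\{1,\dots,d\}$ and multiply $a$ by $-2d\,g_k\,(d\nu/d\bar\nu)(\mathsf e)$.
4. With probability $\frac12$, set $\Xi=a\prod_i\mathsf W_i^k$ and go to step 6.
5. Otherwise draw independent $n_i$ with probabilities proportional to $|\mathsf p_i^k(\cdot)|$. Multiply $a$ by $\prod_i\big(\operatorname{sgn}\mathsf p_i^k(n_i)\sum_n|\mathsf p_i^k(n)|\big)$. Move letter $i$ to time $n_i\tau$, erase all primes, and return to step 2.
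6. Let $\hat\Xi$ be $\Xi$ clipped to $[-1,1]$, and let $Z'=Z^{\delta/\tau}$. If $Z_j'\le\delta A_j$ for all $j$, output $Z'$ with probability $(1+\hat\Xi)/2$. If nothing is output, start again.

**Proposition 3.2.** Algorithm 1 has expected cost at most $\ell^C$. If the fast system is started from $Z'$ at time $\delta$, its law at time $1$ is within total variation distance $Ce^{-\ell}$ of the law of $Z(1)$. This remains true if the rates are changed outside the box.

### 3.2. Constructing the sampler

The sampler proceeds in stages. For a stage starting at $x^0$, put
$$N_*=\ell^3(2A_*+1)^r,\qquad R(x)=\sum_{i,j:\,\zeta_{ij}\ne0}\frac{a_j(x)}{1+x_i},\qquad R_*=4N_*R(x^0),\qquad\bar a_j=4a_j(x^0).$$
A reaction is *critical* if it changes a species with $x_i^0<N_*$. To *abort* means to stop and return the current state.

**Algorithm 2.** $\mathrm{Advance}(J,x,s)$ runs the reactions in $J$ for time $s$.

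1. If $J=\emptyset$, return $x$.
2. If some $j\in J$ has $\bar a_js\le A_*$, draw a Poisson process of rate $\bar a_j$ on $[0,s]$, and abort if it has more than $2A_*$ points. Use Advance with $J\setminus\{j\}$ on the successive intervals cut out by the points. At each point, fire $j$ with probability $a_j/\bar a_j$, evaluated at the current state. Return the final state.
3. Otherwise apply Algorithm 1 to the reactions in $J$, with
$$A_j=\bar a_js,\qquad\lambda_j(z)=a_j\Big(x+\sum_{k\in J}A_kz_k\zeta_k\Big)\Big/\bar a_j.$$
Return $\mathrm{Advance}\big(J,\ x+\sum_jZ_j'\zeta_j,\ (1-\delta)s\big)$.

**Algorithm 3 (sampler).** Repeat the following stage until time $T$ is reached.

1. If $R(x^0)=0$, return $x^0$. Abort if $\max_ix_i^0>\bar N$ or if $\lceil e^{\ell/4}\rceil$ stages have been used.
2. Draw an exponential time $s$ of rate $R_*$, and abort if $s>\ell/R_*$. Shorten $s$ if it exceeds the remaining time.
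3. Compute $x=\mathrm{Advance}(J,x^0,s)$, where $J$ is the set of noncritical reactions with $\bar a_j>0$.
4. If $T$ has not been reached, fire at most one critical reaction, choosing $j$ with probability $a_j(x)/R_*$.

### 3.3. Accuracy, cost and convergence

**Theorem 3.3.** For every stoichiometry there are constants $C_0,C,c$ with the following property. Take any rate constants and any initial state for which $X$ is non-explosive. Let $T>0$, $0<\varepsilon\le\frac12$, $\bar N\ge2$ and $\bar\Lambda\ge1$ satisfy
$$\mathbb P\Big(\sup_{t\le T}\max_iX_i(t)>\bar N\Big)\le\frac\varepsilon2,\qquad\mathbb E\int_0^T\Lambda(X(t))\,dt\le\bar\Lambda.$$
Run Algorithm 3 with $\ell=\lceil C_0\log(\bar N\bar\Lambda/\varepsilon)\rceil$. The law of its output is within total variation distance $\varepsilon$ of the law of $X(T)$, and its expected cost is at most
$$C\,\bar\Lambda\,\log^c(\bar N\bar\Lambda/\varepsilon).$$

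**Theorem 3.4.** Under Assumption 2.1, let the RPF propagate its particles by Algorithm 3, with $\varepsilon=1/(2M)$ and with $\bar N,\bar\Lambda$ as in Section A.4.

- Propagating a particle from the normalized state $x$ over one observation interval has expected cost at most $C(1+\|x\|_1)^{q+1}\log^c(NM)$.
- For every measurable $\phi(\kappa,x)$ that is bounded by $1$ and $1$-Lipschitz in $\kappa$,
$$\big(\mathbb E|\bar\pi_{M,i}(\phi)-\pi_i(\phi)|^2\big)^{1/2}\le C\big(M^{-1/2}+\varsigma N^{\bar\alpha/2}\big).$$

Here $C$ may also depend on the exponents, the bounds in Assumption 2.1, the times $t_1,\dots,t_i$, the observation dimension and $\|h\|_\infty$. It does not depend on $N$, $M$ or $\varsigma$.

*Proof.* Proposition 3.2 and both theorems are proved in the appendix. ∎

**Remark 3.5.** With $\varsigma=O(M^{-1/2})$, as in [1], the filter converges for each fixed $N$. With $\varsigma=O((MN^{\bar\alpha})^{-1/2})$ it converges at rate $M^{-1/2}$ uniformly in $N$. No continuity in $x$ is needed, so $h$ and $\phi$ may distinguish states that differ by one molecule.

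## 4. An example with an intermediate scale

Start from $(0,N,N)$ and consider
$$\emptyset\xrightarrow{N^{1/4}}S_1,\qquad S_1+S_2\xrightarrow{N^{-1/4}}S_1,\qquad S_1+S_3\xrightarrow{2N^{-1/4}}S_1.$$
An enzyme of intermediate abundance degrades two abundant substrates. A typical enzyme molecule takes part in order $N^{3/4}$ events before time $1$.

Put $p=\exp(-N^{-1/4}\int_0^1X_1\,dt)$. Given the enzyme path, $X_2(1)$ and $X_3(1)$ are independent binomial variables with $N$ trials and success probabilities $p$ and $p^2$. The fluctuations of $p$ have order $N^{-1/8}$.

The pair $(X_2(1),X_3(1))$ therefore spreads along an arc of the parabola $x_3=x_2^2/N$ of length of order $N^{7/8}$. It stays within order $N^{1/2}$ of this arc, while the arc departs from a straight line by order $N^{3/4}$. Neither the deterministic limit nor a Gaussian correction to it has this shape.

Here $\Lambda(x)\le2N^{-1/4}x_1$, so $\bar\Lambda=1$ is admissible. Theorem 3.3 samples this law at cost $O(\log^c(N/\varepsilon))$.

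## 5. Conclusion

On the fastest timescale, and under the growth condition, the transition kernel of a multiscale mass-action network can be sampled in total variation at a cost polylogarithmic in the system size and the accuracy. A particle filter can therefore target the exact posterior at this cost per particle, even when intermediate scales are present.

The sampler is approximate, and we have not implemented it. Its constants come partly from Hilbert's basis theorem and a compactness argument, so we make no claim about its speed at realistic copy numbers. Kinetics other than mass action are not covered. On slower timescales $\bar\Lambda$ may grow with $N$; see [9] for evidence that a linear dependence on the simulated time cannot be avoided in general.

## Appendix A. The proofs of the main results

Section A.1 bounds products of letters and semigroups. Section A.2 expands the error of the proposal in such products and shows that the weights cancel it. Section A.3 proves Theorem 3.3 by induction on the number of reactions, and Section A.4 treats the filter. Throughout, $\ell$ exceeds a constant depending only on the stoichiometry.

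### A.1. Parameter sensitivities of high order

Inserting $V_j$ at time $t$ differentiates the transition kernel with respect to the rate of reaction $j$ at that time. Such sensitivities are easy to bound after averaging over the times. We need them at individual, possibly equal, times.

**Proposition A.1.** There is $c_0=c_0(r,q)$ such that the following holds with $\Gamma=\ell^{c_0}$ whenever $c_3$ is large enough. Let $B_1,\dots,B_m$ be letters of a fast system, let $0\le t_0\le t_1\le\dots\le t_m\le\delta$, and let $m+k\le\ell^{13/2}$. Every partial derivative of order $k\ge0$ in $t_1,\dots,t_m$ of
$$P_{t_1-t_0}B_1P_{t_2-t_1}B_2\cdots B_mP_{1-t_m}$$
has norm at most $\Gamma^{m+k}$.

The proof occupies the rest of this subsection.

**Commutators.** For a polynomial $f(z)$ let $\nabla_jf=\eta_j^{-2}(f(z)-f(z-\eta_j^2e_j))$, so that $[T_j,f]=\eta_j^2T_j\nabla_jf$. For an $r$-vector $\psi$ of polynomials put
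$$\mathcal D[\psi]=\sum_jA_j\psi_j(T_j-1),\qquad\mathfrak d_j\psi=-\eta_j\nabla_j\psi\quad(j\ge1),\qquad\mathfrak d_0\psi=\sum_j(\psi_j\nabla_j\lambda-\lambda_j\nabla_j\psi).$$
Then $L=\mathcal D[\lambda]$ and $V_j=\mathcal D[\eta_je_j]$. Using $T_j=1+\eta_jV_j$, we obtain
$$\begin{aligned}
[\mathcal D[\psi],f]&=\sum_j\psi_jT_j\nabla_jf,\qquad[\mathcal D[\psi],V_j]=T_j\mathcal D[\mathfrak d_j\psi],\\
[\mathcal D[\psi],L]&=\sum_j\big(\psi_jT_j\mathcal D[\nabla_j\lambda]-\lambda_jT_j\mathcal D[\nabla_j\psi]\big)\\
&=\mathcal D[\mathfrak d_0\psi]+\sum_j\lambda_jV_j\mathcal D[\mathfrak d_j\psi]+\sum_j\psi_jV_j\mathcal D[\mathfrak d_0(\eta_je_j)].
\end{aligned}\tag{A.1}$$

A *bracket* is a sequence $b=(j,i_1,\dots,i_k)$ with $k\ge0$, $1\le j\le r$ and $0\le i_l\le r$. Put $\psi^b=\mathfrak d_{i_k}\cdots\mathfrak d_{i_1}(\eta_je_j)$ and $\mathcal D_b=\mathcal D[\psi^b]$. The size $|b|$ counts each zero entry twice and every other entry once. We write $bi$ for $b$ with $i$ appended.

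Regard $z$, the $\eta_j$ and the coefficients of $\lambda$ as indeterminates. By Hilbert's basis theorem, the module generated by all $\psi^b$ over this polynomial ring is finitely generated. Hence there is $p_0=p_0(r,q)\ge3$ such that it is generated by the brackets in $\mathcal B=\{b:|b|\le p_0\}$. The coefficients of these $\psi^b$ are $O(\eta)$.

Let $\mathbf D$ be the column consisting of the identity, with index $\emptyset$ and size $0$, and the $\mathcal D_b$ for $b\in\mathcal B$. There are polynomial matrices $H_i(z)$, with bounded degrees and coefficients, such that $\mathcal D_{bi}=(H_i\mathbf D)_b$. We take row and column $\emptyset$ to be zero, and row $b$ to be $e_{bi}^\top$ when $bi\in\mathcal B$. Let $\mathsf H_i$ be the constant nilpotent matrix that keeps only the rows of this last kind. With $\Sigma=\operatorname{diag}(\sigma^{|b|/2})$ and $0<\sigma\le1$,
$$\sqrt\sigma\,\Sigma H_j\Sigma^{-1}=\mathsf H_j+O(\sqrt\sigma)\quad(j\ge1),\qquad\sigma\,\Sigma H_0\Sigma^{-1}=\mathsf H_0+O(\sqrt\sigma).\tag{A.2}$$

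**Equations for the derivatives.** Vector-valued functions carry the supremum of the Euclidean norm. Let $\mathbf D^mg$ be the tensor obtained by applying $\mathbf D$ entrywise $m$ times, and put $\|g\|_m=\|\mathbf D^mg\|$. We omit tensor products with identity matrices.

Let $F$ be a noncommutative polynomial in the $z_j$ and $T_j$ with matrix coefficients. Write $|F|_\varrho$ for the sum of the operator norms of its coefficients, each multiplied by $\varrho$ to the degree of its monomial. This norm is submultiplicative, and $|F|_1$ bounds the norm of $F$ as an operator.

For $B\in\{z_j,T_j\}$, (A.1) gives $\mathbf DB=\Pi(B)\mathbf D$ with $|\Pi(B)-B|_2\le C\eta$. Extend $\Pi$ multiplicatively and linearly. For $1\le\varrho\le2$ we get
$$\mathbf DF=\Pi(F)\mathbf D,\qquad|\Pi(F)|_\varrho\le|F|_{\varrho+C\eta},\qquad|\Pi(F)-F|_1\le C\eta|F|_{3/2}.\tag{A.3}$$
The last bound follows from $|\Pi(F)-F|_1\le|F|_{1+C\eta}-|F|_1$ and convexity in $\varrho$.

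We claim that $\mathbf D^mL=\mathbf L_m\mathbf D^m$, where
$$\mathbf L_m=L+\sum_{j\ge1}F_j^m(z)V_j+F_0^m.$$
For $j\ge1$ the coefficient $F_j^m$ has bounded degree and contains no shifts. Starting from zero, the coefficients obey
$$\begin{aligned}F_j^{m+1}&=F_j^m+\lambda_jH_j+O(\eta),\\F_0^{m+1}&=\Pi(F_0^m)+H_0+\sum_{j\ge1}F_j^mT_jH_j+O((m+1)\eta),\end{aligned}\tag{A.4}$$
with errors measured in $|\cdot|_2$.

To see this, commute $\mathbf D$ through each term of $\mathbf L_m$. For $L$, use (A.1) and $V_jH_j=H_jV_j+\eta_jT_j\nabla_jH_j$. For $F_0^m$, use (A.3). For the other terms, use
$$\mathcal D_bF_j^mV_j=F_j^mV_j\mathcal D_b+F_j^mT_j\mathcal D_{bj}+[\mathcal D_b,F_j^m]\,\mathcal D_{(j)}.$$
In the last summand $V_j=\mathcal D_{(j)}$ is regarded as an entry of $\mathbf D$, so that summand belongs to $F_0^{m+1}$. This proves the claim.

If $m\eta$ is below a small constant, (A.3) and (A.4) give
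$$|F_j^m|_2\le Cm,\qquad|F_0^m|_{3/2}\le Cm^2,\qquad\|Bg\|_m\le2\|g\|_m\ \text{ for }B\in\{z_j,T_j\}.\tag{A.5}$$

**Lemma A.2.** Let $0<\sigma\le1$ and $\tilde V_j=\sqrt\sigma V_j$. Let $F_j(t,z)$, $j\ge1$, be bounded matrix functions, and let $F_0(t)$ be a bounded operator. Over a time $t\le1$, the propagator generated by $\sigma L+\sum_jF_j\tilde V_j+F_0$ has norm at most
$$\exp\Big(4t\sum_{j\ge1}\|F_j\|^2+t\|F_0\|\Big).$$
It is Lipschitz in $(F_0,\dots,F_r)$ on bounded sets, uniformly in $\sigma$, the $A_j$ and the matrix dimension.

*Proof.* Run the chain with rates $\sigma A_j\lambda_j$, and define the orthogonal martingales
$$d\xi_j=\frac{dZ_j-\sigma A_j\lambda_j\,dt}{\sqrt{\sigma A_j}\,\lambda_j},\qquad d\langle\xi_j\rangle=\frac{dt}{\lambda_j}\le8\,dt.$$
All integrands are evaluated at left limits. If $F_0=0$, Itô's formula shows that the propagator is $g\mapsto\mathbb E[\Phi_tg(Z(t))]$, where $d\Phi=\Phi\sum_jF_j\,d\xi_j$ and $\Phi_0=I$.

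Apply the Itô isometry and Gronwall's inequality to $v\Phi_t$, for a unit row vector $v$, and to the difference of two such solutions. This gives both assertions when $F_0=0$. The Dyson series in $F_0$ gives the general case. ∎

**Lemma A.3 (contraction).** There are $C_1,\sigma_0>0$, depending only on $r$ and $q$, such that if $\sigma(m+1)^2\le\sigma_0$ and $\eta\le\sigma^{p_0}$, then every tensor-valued $g$ satisfies
$$\|\Sigma\mathbf De^{\sigma\mathbf L_m}g\|\le C_1\|g\|+\tfrac12\|\Sigma\mathbf Dg\|.$$

*Proof.* Suppose not. Then there is a sequence of counterexamples with $\sigma(m+1)^2\to0$ and $C_1\to\infty$. All limits below are along this sequence.

Normalize $G=\Sigma\mathbf Dg$ so that $\|G\|=1$. Start the chain of Lemma A.2 at a point where the norm on the left is attained. After passing to a subsequence, the values of $\lambda_j$ at this point converge to some $\lambda_j^*\in[\frac18,\frac38]$.

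*Step 1: perturbing the rates.* Fix a continuous $u:[0,1]\to\mathbb R^r$. Let $\mathcal U^u_{s,t}$ be the propagator generated by $\sigma\mathbf L_m+\sum_ju_j\tilde V_j$. By (A.5), this generator differs from $\sigma L+\sum_ju_j\tilde V_j$ by coefficients that tend to zero, in the sense of Lemma A.2.

By (A.1)–(A.5), we have $\Sigma\mathbf D\,\mathcal U^u_{s,t}=\hat{\mathcal U}^u_{s,t}\,\Sigma\mathbf D$, where the generator of $\hat{\mathcal U}^u$ differs in the same sense from
$$\sigma L+\sum_j\lambda_j\mathsf H_j\tilde V_j+\mathsf H_0+\sum_ju_j(\tilde V_j+T_j\mathsf H_j).\tag{A.6}$$
Indeed, for fixed $u$ the neglected coefficients are $O\big((m+1)\sqrt\sigma+\eta\sigma^{-p_0/2}\big)$.

The propagator of (A.6) is $G\mapsto\mathbb E[\mathcal E^u_{s,t}\Psi_{s,t}G(Z(t))\mid Z(s)]$, where
$$d\mathcal E^u=\mathcal E^u\sum_ju_j\,d\xi_j,\qquad d\Psi=\Psi\Big(\mathsf H_0\,dt+\sum_j\lambda_j\mathsf H_j\,d\xi_j\Big),$$
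and both processes start at the identity at time $s$. This follows from Itô's formula; the covariation of $\mathcal E^u$ and $\Psi$ produces the term $u_jT_j\mathsf H_j$.

Take $u=0$. By Lemma A.2 the left side of the asserted inequality is bounded, so $\|g\|\to0$. In particular, entry $\emptyset$ of $\Sigma\mathbf De^{\sigma\mathbf L_m}g$ tends to zero. At the chosen point, entry $b\in\mathcal B$ equals
$$\mathbb E\big[e_b^\top\Psi_{0,1}G(Z(1))\big]+o(1).\tag{A.7}$$

Now let $w$ be a continuous function. The derivative of $\mathcal U^u_{0,1}g$ with respect to $u_j$ in direction $w$ is $\int_0^1w(t)\,\mathcal U^u_{0,t}\tilde V_j\mathcal U^u_{t,1}g\,dt$. By Lemma A.2 its norm is at most a constant times $\|g\|$, so it tends to zero. Since $\tilde V_j$ is entry $(j)$ of $\Sigma\mathbf D$, the Markov property gives
$$\mathbb E\big[\Upsilon^{u,w,j}G(Z(1))\big]\to0,\qquad\text{where }\Upsilon^{u,w,j}=\mathcal E^u_{0,1}\int_0^1w(t)\,e_{(j)}^\top\Psi_{t,1}\,dt.\tag{A.8}$$

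*Step 2: the Brownian limit.* The jumps of $\xi$ are at most $8\eta/\sqrt\sigma\to0$, and the displacement of $z$ tends to zero in probability. By the martingale central limit theorem [17, Theorem 7.1.4], the $\xi_j$ converge to independent Brownian motions with variances $t/\lambda_j^*$.

The quadratic variations have bounded expectations. Hence the solutions of the linear equations above converge jointly in law to the solutions of the limiting Itô equations [18]. Since $\Psi_{t,1}=\Psi_{0,t}^{-1}\Psi_{0,1}$, any finite collection of the row vectors in (A.7) and (A.8) converges in law. Their second moments are bounded by the Itô isometry and conditioning at time $t$. We mark the limits with a star.

*Step 3: a spanning property.* We claim that the rows $e_{(j)}^\top(\Psi^*_{0,t})^{-1}$, for $1\le j\le r$ and $t\le1$, almost surely span $\mathbb R^{\mathcal B}$.

Their span over $t\le s$ stabilizes as $s\downarrow0$, and the limiting space is deterministic by Blumenthal's zero-one law. Let $v\in\mathbb R^{\mathcal B}$ be orthogonal to it. Put $\mathsf Y^b_t=e_b^\top(\Psi^*_{0,t})^{-1}v$, with $\mathsf Y^b=0$ for $b\notin\mathcal B$. All the $\mathsf Y^{(j)}$ vanish up to a positive stopping time. Moreover,
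$$d\mathsf Y^b=-\sum_{j\ge1}\lambda_j^*\mathsf Y^{bj}\,d\xi_j^*+\Big(\sum_{j\ge1}\lambda_j^*\mathsf Y^{bjj}-\mathsf Y^{b0}\Big)dt.$$
If $\mathsf Y^b$ vanishes up to that time, then so do its martingale part and its drift. Thus the $\mathsf Y^{bj}$ vanish, then the $\mathsf Y^{bjj}$, and then $\mathsf Y^{b0}$. By induction all $\mathsf Y^b$ vanish. At $t=0$ this gives $v=0$, which proves the claim.

*Step 4: density.* The vectors $\Upsilon^{*,u,w,j}$ span a dense subspace of the square-integrable $\mathbb R^{\mathcal B}$-valued functionals of $\xi^*$. To see this, let $v$ be such a functional, orthogonal to all of them. The variable $\int_0^1w(t)e_{(j)}^\top\Psi^*_{t,1}v\,dt$ lies in $L^{3/2}$ and is orthogonal to every $\mathcal E^{*,u}_{0,1}$. These exponentials span a dense subspace of $L^3$, so the variable is zero.

Letting $w$ range over the monomials, we find that almost surely $e_{(j)}^\top(\Psi^*_{0,t})^{-1}\Psi^*_{0,1}v=0$ for all $j$ and $t$. Step 3 gives $v=0$.

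So $e_b^\top\Psi^*_{0,1}$ can be approximated within any $\varepsilon'>0$ by a finite linear combination of the $\Upsilon^{*,u,w,j}$. By Step 2, the expected norm of the corresponding difference along our sequence has limit at most $\varepsilon'$. Since $\|G\|=1$, (A.8) shows that (A.7) tends to zero for every $b$. This contradicts the fact that the left side of the inequality exceeds $\frac12$. ∎

*Proof of Proposition A.1.* Take $\sigma=\ell^{-16}$, and take $c_3$ so large that $\eta\le\sigma^{p_0}$. Let $m<\ell^7$. Lemma A.2, used without time change, and (A.5) give
$$\|e^{t\mathbf L_m}\|\le e^{Cm^2t},\qquad\text{and hence}\qquad\|P_tg\|_m\le e^{Cm^2t}\|g\|_m.\tag{A.9}$$

Apply Lemma A.3 successively $2\ell$ times. The trivial bound $\|\Sigma\mathbf Dg\|\le Ce^\ell\|g\|$ is absorbed by the factor $2^{-2\ell}$. With $t_*=2\ell\sigma$ we obtain $\|\Sigma\mathbf De^{t_*\mathbf L_m}g\|\le C\|g\|$, and therefore
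$$\|P_{t_*}g\|_{m+1}\le C\sigma^{-p_0/2}\|g\|_m.$$
Since $\ell^7t_*\le1-\delta$, iteration gives $\|P_tf\|_m\le(C\sigma^{-p_0/2})^m\|f\|$ for $t\ge1-\delta$.

Call $z_j$, $T_j$ and $\mathcal D_b$, for $b\in\mathcal B$, the *generators*. Each satisfies $\|Bg\|_m\le2\|g\|_{m+1}$. Consider a product as in the proposition with $m$ generators in place of the letters. The factors from (A.9) multiply to at most $e^{C\ell^{14}\delta}=e^C$. So this product has norm at most $\ell^{Cm}$.

Finally, differentiation in $t_i$ replaces $B_i$ by $[L,B_i]$. We have
$$V_j'=-T_j\mathcal D_{(j,0)},\qquad[L,z_j]=\lambda_jT_j,\qquad[L,T_j]=\eta_jV_j'.$$
Together with (A.1), this shows that $\mathrm{ad}_L$ maps each generator to a polynomial in the generators with bounded degree and coefficients. By the Leibniz rule, a derivative of order $k$ is a combination of products of at most $2m+Ck<\ell^7$ generators. Its coefficients have absolute sum at most $(C(m+k))^k$. The proposition follows. ∎

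### A.2. Analysis of the corrected leap

Fix $f$ with $\|f\|\le1$. For a word $\mathsf w$ define
$$K(\mathsf w)=P_{t_1}B_1P_{t_2-t_1}\cdots B_mP_{1-t_m}f(0).$$
Let $Q_t$, for $t\le\tau$, be the kernel that adds Poisson variables with means $A_jy_j(t;z)$.

A *grid word* has at most $\ell$ letters, all unprimed, at distinct positive multiples of $\tau$. For a grid word, let $K^Q(\mathsf w)$ be the product above with $P_\tau$ replaced by $Q_\tau$ on every grid interval of $[0,\delta]$.

We choose $c_1$ so that $\omega\ell d^3\le\delta$ and the next lemma holds. We then choose $c_2$ and $c_3$ so that
$$\theta\le\min\Big(\frac1{e\Gamma},\frac{\omega^2}{8d}\Big),\qquad\eta\le\frac{\theta^2}2,\qquad\delta A_*\ge\ell^2.\tag{A.10}$$

**Lemma A.4 (moving letters to the grid).** Let $1\le|\mathsf w|=m\le\ell$. Let $\mathsf w_{\mathbf n}$ be the word with its primes erased and its times replaced by $n_i\tau$. Then
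$$\Big|K(\mathsf w)-\sum_{k=1}^dg_k\sum_{\mathbf n}\prod_i\mathsf p_i^k(n_i)\,K(\mathsf w_{\mathbf n})\Big|\le e^{-\ell}.$$
If $\mathsf w$ has $m'$ primes, the coefficients have absolute sum at most $2d\,\omega^{-2m'}$.

*Proof.* Let $\tilde K$ be the value of the unprimed word as a function of its times. Then $K(\mathsf w)=\partial^I\tilde K(\mathbf t)$, where $I$ is the set of primed positions. Let $\mathcal T$ be the Taylor polynomial of $\tilde K$ at $\mathbf t$ of degree $d-1$. We first show that the formula is exact for $\mathcal T$.

The $g_k$ are the Lagrange weights for extrapolating from $1^2,\dots,d^2$ to $0$, and $|g_k|\le2$. The expectation of $\partial^I\mathcal T$ at the times (3.3) is a polynomial in $k^2$ of degree less than $d$. So the $g_k$ combine these expectations into $\partial^I\mathcal T(\mathbf t)=K(\mathsf w)$. Integration by parts moves the derivatives to the densities.

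Each $p_i^k$ is a shifted convolution of $d$ uniform densities whose width is a multiple of $\tau$. Its Fourier transform, and that of its derivative, vanish to order $d$ at the nonzero multiples of $2\pi/\tau$. By Poisson summation, their integrals against polynomials of degree less than $d$ equal the corresponding grid sums. This proves exactness for $\mathcal T$.

It also shows that $\mathsf p_i^k$ is a probability vector for an unprimed letter. Both $p_i^k$ and its derivative are bounded by $\omega^{-2}$. The bound on the coefficients follows.

Each time moves by at most $\omega md^3$. By Proposition A.1, replacing $\mathcal T$ by $\tilde K$ changes the sum by at most
$$2d\,\omega^{-2m}\,\Gamma^{m+d}(\omega m^2d^3)^d\le2d\big(\omega^2\Gamma^5\ell^8d^{12}\big)^\ell.$$
This is at most $e^{-\ell}$ when $c_1$ is large. ∎

**Lemma A.5 (error of the proposal).** We have $t/10\le y_j(t;z)\le t/2$ for $t\le\tau$ and $z\in[0,1]^r$, and $\bar c\le\frac12$. For every grid word,
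$$K^Q(\mathsf w)=K(\mathsf w)+\int_{|\mathsf w|+|\mathsf e|\le\ell}K(\mathsf w\oplus\mathsf e)\,\nu(d\mathsf e)+O\big(e^{-\ell}\theta^{-|\mathsf w|}\big).$$

*Proof.* The polynomial $\bar\lambda$ has degree at most $q$ and bounded coefficients. The coefficient of $t^k$ in $y$ is $\frac1{k!}(\bar\lambda\cdot\partial_y)^ky$ at $y=0$. It has degree at most $qk$ in $z$, and its coefficients have absolute sum at most $C^k$. Hence $y=t\lambda(z)+O(t^2)$, which gives the bounds on $y_j$. We also get $\dot y-\bar\lambda(z,y)=O((C\tau)^{\ell^3})$.

In (3.1), give $t$ the weight $\tau$, and give each $z_j$ and each letter the weight $\theta^{-2}$. Then $y_j$ has total weight $O(\tau\theta^{-2q})$. The commutator and the product over $j$ each have weight at most $(2\theta^{-2})^{|\gamma|}$. Thus $\bar c=O(\tau\theta^{-2q-4})=O(\theta)$.

We use the following covariance identity (compare [19]). Let $\mathcal P$ be a vector of independent Poisson variables with means $\mathbf m$, and let $\Delta$ denote forward differences. For a polynomial $F$ and a finitely supported $g$,
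$$\mathbb EF(\mathcal P)\,\mathbb Eg(\mathcal P)=\sum_\gamma\frac{(-\mathbf m)^\gamma}{\gamma!}\,\mathbb E\big[\Delta^\gamma F(\mathcal P)\,\Delta^\gamma g(\mathcal P)\big].$$
For $F(n)=a^n$ and $g(n)=b^n$, it reduces in each coordinate to $a+b-2=(ab-1)-(a-1)(b-1)$. Differentiating at $a=1$ and $b=0$ gives the general case.

Now $\partial_tQ_t=\sum_jA_j\dot y_jQ_t(T_j-1)$. Replace $\dot y$ by $\bar\lambda$ and apply the identity with $F=\lambda_j$, viewed as a polynomial in $Z$. Writing $\boldsymbol\eta=(\eta_j)_j$, the result is
$$Q_tL+\sum_{0<|\gamma|\le q}\frac{(-y)^\gamma}{\gamma!}\,Q_t\,\mathcal D[\boldsymbol\eta^{-\gamma}\Delta^\gamma\lambda]\,V^\gamma.$$
The operators $\mathcal D[\boldsymbol\eta^{-\gamma}\Delta^\gamma\lambda]$ have norm $O(e^\ell)$. Moreover,
$$\mathrm{ad}_V^\gamma L=\mathcal D[\boldsymbol\eta^{-\gamma}\Delta^\gamma\lambda]\,T^\gamma,\qquad T_j\sum_{n<\ell^3}(-\eta_jV_j)^n=1-(-\eta_jV_j)^{\ell^3}.$$
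Comparing with (3.1) and applying Duhamel's formula gives
$$Q_t=P_t+\int_0^t\Big(\sum_{\mu,\mathsf v}c_{\mu,\mathsf v}(s)\,z^\mu Q_s\mathsf v+\mathcal R_s\Big)P_{t-s}\,ds.\tag{A.11}$$
The remainder $\mathcal R_s$ comes from the two truncations and has boundedly many terms. Each is an operator of norm $O(e^\ell\theta^{2n})$ followed by at most $n+q$ letters $V_j$, where $\ell^3\le n\le q\ell^3$.

Let $m=|\mathsf w|$. Telescope $K^Q(\mathsf w)-K(\mathsf w)$ over the grid intervals and use (A.11). Each resulting term has one insertion, with kernels $Q$ to its left and kernels $P$ to its right. Leave the terms containing $\mathcal R$ as they are. In the other terms, repeat the expansion on the part to the left of the insertion, for $\ell^3$ rounds in all.

The fully expanded terms add up to $\int K(\mathsf w\oplus\mathsf e)\,\nu(d\mathsf e)$, taken over lists with fewer than $\ell^3$ insertions. Every other term contains either $\ell^3$ insertions or a factor $\mathcal R$. In such a term, bound each letter of $\mathsf w$ in the left part by $2e^\ell$, and each $Q$ and $z_j$ there by $1$. The right part has $O(\ell^6)$ letters, so Proposition A.1 applies to it. By (3.2), these terms contribute at most
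$$C(2e^\ell\Gamma)^{m+q+1}(\theta^2\Gamma)^{\ell^3}\le e^{-\ell}.$$

Among the fully expanded terms, those with $m+|\mathsf e|>\ell$ contribute at most
$$\Gamma^m(\theta^2\Gamma)^{\ell-m}\le\theta^{-m}(\theta\Gamma)^\ell\le\theta^{-m}e^{-\ell}.\qquad∎$$

*Proof of Proposition 3.2.* Apply Lemma A.4 to each word $\mathsf w\oplus\mathsf e$ in Lemma A.5. On grid words this gives
$$K=K^Q+\mathsf GK+O\big(e^{-\ell}\theta^{-|\mathsf w|}\big).$$
The signed kernel $\mathsf G$ inserts a list according to $-\nu$, subject to the length bound $\ell$, and then moves the letters to the grid.

Only newly inserted letters can be primed. So (3.2), Lemma A.4 and (A.10) give
$$\sum_{\mathsf w'}|\mathsf G(\mathsf w,\mathsf w')|\,\theta^{-|\mathsf w'|}\le\theta^{-|\mathsf w|}\sup_{n\ge1}2d(\theta\omega^{-2})^n\le\tfrac14\theta^{-|\mathsf w|}.$$
Since $\mathsf G$ increases the length of a word, it is nilpotent. Iterating the relation, we get
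$$P_1f(0)=K(\emptyset)=\sum_{n\ge0}\mathsf G^nK^Q(\emptyset)+O(e^{-\ell}).\tag{A.12}$$

A Poisson variable of mean $a$ satisfies $\mathbb E[(\mathcal P/a-1)g(\mathcal P)]=\mathbb E[\Delta g(\mathcal P)]$. The letters of a grid word occupy distinct steps, so
$$K^Q(\mathsf w_{\mathbf n})=\mathbb E\Big[\prod_i\chi_{n_i}(B_i)\;P_{1-\delta}f(Z^{\delta/\tau})\Big].$$
Steps 2, 3 and 5 of Algorithm 1 sample $\mathsf G$ with importance weight $a$. Step 4 performs the last sum over $\mathbf n$ exactly, and the factor $2$ in step 3 compensates for the coin. Thus (A.12) reads
$$\mathbb E\big[(1+\Xi)\,P_{1-\delta}f(Z^{\delta/\tau})\big]=P_1f(0)+O(e^{-\ell}).\tag{A.13}$$

Next we bound the effect of clipping. Each round multiplies $|a|$ by at most $4d(\theta^2\omega^{-2})^{|\mathsf e|}\le\theta^{|\mathsf e|}$. Hence either $\Xi=0$ or $|\Xi|\le\prod_i\theta|\mathsf W_i^k|$.

Condition on the word and on $k$, which are independent of the path. For a letter $z_j$ we have $|\mathsf W_i^k|\le1$. For any other letter, $\omega^2\mathsf W_i^k$ is a sum of conditionally centered Poisson variables. Their coefficients are at most $10\eta\le1$ in absolute value, and each summand has conditional variance at most $10\tau$. Using $e^x-1-x\le x^2$ on $[-1,1]$, we get
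$$\mathbb E\exp(\omega^2|\mathsf W_i^k|)\le2e^{10}.$$
Since $\omega^2/\theta\ge32\ell$,
$$\mathbb E|\Xi-\hat\Xi|\le\mathbb E\sum_i(\theta|\mathsf W_i^k|)^\ell\,\mathbf 1\{\theta|\mathsf W_i^k|>1\}\le C\ell\sup_{x\ge1}x^\ell e^{-32\ell x}\le e^{-\ell}.$$

The count $Z_j^{\delta/\tau}$ is dominated by a Poisson variable of mean $\delta A_j/2$. So the bound in step 6 fails with probability at most $e^{-\ell}$. From any point satisfying that bound, including $0$, the fast system leaves the box within one unit of time with probability at most $e^{-\ell}$.

Take $f$ to be the indicator of the box in (A.13). It follows that a trial is accepted with probability $\frac12+O(e^{-\ell})$. Dividing by this probability, the output satisfies
$$\mathbb EP_{1-\delta}f(Z')=P_1f(0)+O(e^{-\ell})$$
uniformly over $\|f\|\le1$. Together with the exit bound, this proves the total variation claim, whatever the rates outside the box.

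A trial consists of $\delta/\tau$ proposal steps and at most $\ell$ rounds, each of cost $\ell^C$. The expected number of trials is at most $3$. ∎

### A.3. Proving Theorem 3.3 by induction

**The states visited in a stage.** Consider a stage that starts at $x^0$ and has not aborted. If $j\in J$ changes species $i$, then $x_i^0\ge N_*$. Since $s\le\ell/R_*$,
$$\bar a_js\le\ell(1+x_i^0)/N_*\le2x_i^0/\ell^2.\tag{A.14}$$

Let $\mathcal N$ be the set of points $x^0+\sum_{j\in J}Z_j\zeta_j$ with $0\le Z_j\le x_i^0/\ell$ whenever $\zeta_{ij}\ne0$. On $\mathcal N$, each coordinate and each propensity equals its value at $x^0$ times $1+O(1/\ell)$. In particular, zero propensities stay zero, because species with fewer than $N_*$ copies do not change.

The corrected leaps occupy disjoint time intervals. Together they fire reaction $j$ at most $\bar a_js$ times. Step 2 of Algorithm 2 produces at most $(2A_*+1)^r\le x_i^0/\ell^3$ points over the whole recursion. So every visited state lies in $\mathcal N$, and so does every box used in step 3.

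In that step, $4\lambda_j$ is a product of at most $q$ affine functions of $z$. Each differs from $1$ by coefficients of absolute sum $O(1/\ell)$. Also $A_*<A_j\le\bar N\le e^\ell$. Definition 3.1 is therefore satisfied.

**Accuracy and cost of Advance.** We compare Advance with the network that has reactions $J$ and capped propensities $\min(a_j,\bar a_j)$. These agree with the $a_j$ on $\mathcal N$.

Let $E_k$ bound the total variation error, counting an abort as an error, over all calls with $|J|\le k$ that can occur. Let $D_k$ bound their expected cost. We have $E_0=0$ and $D_0=O(1)$.

A call executes step 3 at most $\ell/\delta+1$ times before reaching step 2. By Proposition 3.2, each execution contributes error $Ce^{-\ell}$ if the remaining interval is simulated exactly. Step 2 is exact thinning for the capped network, except for an abort of probability at most $e^{-\ell}$. It makes at most $2A_*+1$ calls with fewer reactions.

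Replace the successive operations by exact ones, starting with the last. This gives
$$E_k\le\ell^Ce^{-\ell}+(2A_*+1)E_{k-1},\qquad D_k\le\ell^C+(2A_*+1)D_{k-1}.$$
By induction, $E_r\le\ell^Ce^{-\ell}$ and $D_r\le\ell^C$.

**Coupling with the full model.** Divide the true path into stages as follows. During a stage, add null events at rate $R_*-\sum_{j\text{ critical}}a_j(X)$, and end the stage at the first critical or null event. This rate is nonnegative on $\mathcal N$, because $\sum_{j\text{ critical}}\bar a_j\le R_*$. Stop the construction if a stage starts above $\bar N$, or if a noncritical firing leaves $\mathcal N$.

Within time $\ell/R_*$, the capped network leaves $\mathcal N$ with probability at most $e^{-\ell}$. This follows from (A.14), the bound $x_i^0/\ell\ge\ell^2$, and a Poisson tail estimate. Hence a true stage and a stage of Algorithm 3 can be coupled so that they end at the same time and state, with no such exit, except with probability $\varepsilon'=\ell^Ce^{-\ell}$.

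**The number of stages.** Let $\mathcal L$ be the generator of $X$, and put $\Omega(x)=\sum_i\log(1+x_i)$. A reaction with $\zeta_{ij}>0$ raises the $i$th term by at least $1/(2(1+x_i))$. A possible reaction with $\zeta_{ij}<0$ lowers it by at most $q^2/x_i$. Therefore
$$\mathcal L\Omega\ge\tfrac12R-C\Lambda.$$

Let $T'\le T$ be the time at which the construction ends. Up to $T'$ the copy numbers are at most $2\bar N+C$. Dynkin's formula gives
$$\mathbb E\int_0^{T'}R(X(t))\,dt\le C(\log\bar N+\bar\Lambda).$$
Before $T'$, stages end at rate $R_*\le8N_*R(X(t))$. So the expected number of true stages is at most $\bar n=\ell^C\bar\Lambda$.

Put $n_*=\lceil e^{\ell/4}\rceil$. For large $C_0$ we have $\bar n/n_*\le\varepsilon/4$ and $n_*^2\varepsilon'\le\varepsilon/4$. The output then differs from $X(T)$ with probability at most
$$\varepsilon/2+\bar n/n_*+n_*\varepsilon'\le\varepsilon.$$
The expected number of stages of the algorithm is at most $\bar n+n_*^2\varepsilon'$. Each has conditional expected cost at most $\ell^C$. This proves Theorem 3.3. ∎

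### A.4. The proof of Theorem 3.4

Constants may now depend on the quantities listed in the theorem.

**Cost.** By Assumption 2.1, a reaction that increases $\|X^N\|_1$ does so by at most $C\min(1,N^{-\rho_j})$. Its rate is at most $CN^{\rho_j}(1+\|X^N\|_1)$.

Start from the normalized state $x$. Let $S(t)$ be $1+\|x\|_1$ plus the sum of these upward jumps. Then $S$ is increasing and dominates $1+\|X^N\|_1$. The drift of $S^q$ is at most $CS^q$. Localization and Gronwall's inequality give non-explosion and
$$\mathbb E\sup_{t\le t_i}(1+\|X^N(t)\|_1)^q\le C(1+\|x\|_1)^q.\tag{A.15}$$

The timescale condition also gives
$$\Lambda(X)\le C(1+\|X^N\|_1)^q,\qquad\sum_ja_j(X)\le CN^{\bar\alpha}(1+\|X^N\|_1)^q.$$
So Theorem 3.3 applies with
$$\bar\Lambda=C(1+\|x\|_1)^q,\qquad\bar N=CN^{\bar\alpha}(1+\|x\|_1)/\varepsilon.$$
This proves the cost bound.

**Error.** The RPF is an ordinary bootstrap filter for a perturbed model. In that model, the parameter moves by the artificial noise and the state moves by Algorithm 3. Let $\tilde\pi_i$ be its exact filter. Put
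$$\mathcal G=\prod_{l\le i}\exp\big(2\|h\|_\infty\|Y_l\|+\|h\|_\infty^2\big).$$
Each factor bounds the ratio of the supremum to the infimum of one likelihood. Also $\mathbb E\mathcal G^2\le C$.

The standard mean square bound for particle filters [20] gives
$$\mathbb E\big[|\bar\pi_{M,i}(\phi)-\tilde\pi_i(\phi)|^2\mid Y\big]\le C\mathcal G^2/M,$$
with a constant independent of the transition kernels. It applies to residual resampling, whose conditional variance does not exceed that of multinomial resampling [21].

It remains to compare the two models. Condition on the initial state $x$ and the perturbed parameters $\kappa^0=\kappa,\kappa^1,\dots,\kappa^{i-1}$. Consider the relative entropy of the true path law with respect to the exact path law with these parameters. It is the expected time integral of
$$\sum_ja_j\big(\log(\kappa_j/\kappa_j^l)-1+\kappa_j^l/\kappa_j\big),$$
where $\kappa^l$ is the parameter in force. By (A.15) and the compactness of $\Theta$, it is at most $CN^{\bar\alpha}(1+\|x\|_1)^q\max_l|\kappa^l-\kappa|^2$.

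By Pinsker's inequality and Theorem 3.3, the states of the two models at the observation times can be coupled to agree, except with probability $C\varsigma N^{\bar\alpha/2}+i\varepsilon$. Their parameters differ by at most $i\varsigma$ in mean. Bayes' formula now yields
$$|\tilde\pi_i(\phi)-\pi_i(\phi)|\le C\mathcal G\big(\varsigma N^{\bar\alpha/2}+M^{-1}\big).$$
Combining the two estimates proves the theorem. ∎
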